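\documentclass{article}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\fro}[1]{\left\|#1\right\|_{\mathrm F}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\pdet}{{\det}^\star}
\newcommand{\Lop}{\mathcal L}
\newcommand{\Pt}{\mathcal P}
\newcommand{\W}{\mathcal W}
\newcommand{\Th}{\bm\Theta}
\newcommand{\Sig}{\bm\Sigma}
\newcommand{\Fopt}{F^{\mathrm{opt}}}

\begin{document}

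\title{Can a Disconnected Graph Be Learned to Global Optimality under Laplacian Constrained Graphical Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study maximum likelihood learning of a graph with $p$ vertices and $k$ connected components. The number of components is imposed by a rank constraint on the Laplacian, and existing algorithms are only known to reach stationary points. Ying, Cardoso and Palomar asked for non-asymptotic guarantees on the optimization and statistical errors of this problem. We determine the best optimization error achievable in polynomial time. Each of the exponentially many vertex partitions carries a local minimum. Nevertheless, a convex program followed by at most $k-1$ minimum cut computations returns a feasible graph within $O(k\log p)$ of the global optimum, for every data set and every $\ell_1$-norm regularization parameter. Unless $\mathrm P=\mathrm{NP}$, this order cannot be improved for $3\le k\le p^{1-\epsilon}$. The upper bound rests on a new inequality: any connected weighted graph can be split into exactly $k$ components so that the product of its $p-k$ largest Laplacian eigenvalues drops by a factor of only $p^{O(k)}$. The resulting estimator is consistent in a normalized spectral loss from $n\gg\log p$ samples when $k\ll p/\log p$, with no condition on the weights. Under an eigenvalue gap condition and with enough samples, the algorithm returns the exact global minimizer, recovers the components, and attains the error $\sqrt{s\log p/n}$ known for connected graphs with $s$ edges.

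\medskip
\noindent\textbf{Keywords:} Graph learning, Graph Laplacian, Rank constraint, Convex relaxation, Effective resistance, Hardness of approximation.
\end{abstract}

\section{Introduction}

In a Laplacian constrained Gaussian graphical model, the precision matrix is the Laplacian of a weighted graph, and a large weight makes two variables take similar values \citep{egilmez2017}. When the graph is required to be connected, maximum likelihood estimation is a convex problem. Its error has been bounded both with sparsity assumptions \citep{ying2020} and without them \citep{pavez2022}.

Many applications call for a disconnected graph, whose components serve as clusters of the variables. A graph on $p$ vertices has $k$ components exactly when its Laplacian has rank $p-k$, so the usual approach adds this rank constraint to the learning problem \citep{nie2016,kumar2020,cardoso2020,ying2020}. Convexity is then lost, and the available analyses establish convergence to stationary points. \citet{ying2020} end their paper by asking for non-asymptotic bounds on the optimization and statistical errors in this setting. They identify the local minima created by the rank constraint as the obstacle.

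This paper gives such bounds for the rank constrained likelihood, with or without an $\ell_1$-norm penalty. There are four contributions.
\begin{itemize}
\item We show that every partition into $k$ blocks carries exactly one local minimum, so local optimality says nothing about the learned components. We also prove that reaching an optimization error below a constant multiple of $k\log p$ is NP-hard for $3\le k\le p^{1-\epsilon}$.

\item We give a polynomial-time algorithm with optimization error $O(k\log p)$ on every input, which matches this lower bound. This is our main result. Its core is a rounding theorem for arbitrary weighted graphs, which controls the product of all but the $k$ smallest Laplacian eigenvalues.

\item We bound the normalized estimation error by a statistical term of order $\sqrt{\log p/n}$ and an optimization term of order $k\log p/p$. The weights, degrees and component sizes are arbitrary.

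\item We give two conditions under which the algorithm returns the exact global minimizer. One is deterministic and allows clusters of nonconvex shape. The other is statistical and yields component recovery, edge recovery after thresholding, and the Frobenius error $\sqrt{s\log p/n}$.
\end{itemize}

Section~\ref{sec:form} states the problem and discusses earlier work. Section~\ref{sec:method} examines the rank constraint and describes the algorithm, whose guarantees appear in Section~\ref{sec:theory}. Section~\ref{sec:ext} treats nonconvex penalties, and Section~\ref{sec:conc} concludes. All proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\paragraph{Notation}
We write $\bm\delta_i$ for the $i$-th coordinate vector and $\bm 1_C$ for the indicator vector of $C\subseteq[p]$. For a pair $e=\{i,j\}$ with $i<j$, let $\bm b_e=\bm\delta_i-\bm\delta_j$. The matrix $\bm P_C$ is the orthogonal projection onto the vectors that are supported on $C$ and sum to zero. For a partition $\Pt$ of $[p]$, let $\bm J_\Pt=\sum_{C\in\Pt}\bm 1_C\bm 1_C^\top/|C|$. The pseudo inverse is $\bm A^\dagger$, and $\pdet\bm A$ is the product of the nonzero eigenvalues, with $\pdet\bm 0=1$. The Euclidean, operator and Frobenius norms are $\norm{\cdot}$, $\norm{\cdot}_2$ and $\fro{\cdot}$. Throughout, $2\le k\le p-1$ and $r=p-k$.

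\section{Problem Formulation and Related Work}\label{sec:form}

We first define the model and the estimator, and then place our results in the literature.

\subsection{Rank Constrained Laplacian Estimation}

A vector $\bm w\ge\bm 0$ indexed by vertex pairs defines a graph whose edges are the pairs with $w_e>0$. Its Laplacian is $\Lop\bm w=\sum_e w_e\bm b_e\bm b_e^\top$. For a pair $e$ inside one component, the effective resistance is $R_e=\bm b_e^\top(\Lop\bm w)^\dagger\bm b_e$. Let $\W(\Pt)$ be the set of weight vectors whose components are the blocks of $\Pt$. Let $\W_k$ be the union of these sets over all partitions into $k$ blocks.

\begin{definition}\label{def:model}
Let $\bm w^\star\in\W(\Pt^\star)$, where $\Pt^\star$ has $k$ blocks, and let $\Th^\star=\Lop\bm w^\star$. A vector $\bm x\sim N(\bm 0,\Sig)$ follows a \emph{$k$-component model} with Laplacian $\Th^\star$ if $\Th^\star\Sig\Th^\star=\Th^\star$ and $\bm b_e^\top\Sig\bm b_e>0$ for all pairs $e$.
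\end{definition}

The first condition says that subtracting the component averages from $\bm x$ leaves a vector with law $N(\bm 0,(\Th^\star)^\dagger)$. The Laplacian does not determine these averages, and the definition leaves them free. The second condition only excludes two identical variables.

Let $\bm X\in\mathbb R^{p\times n}$ hold $n$ observations, and let $\bm S=\bm X\bm X^\top/n$. With the $\ell_1$-norm penalty and $\lambda\ge0$, the estimator in Section~5 of \citet{ying2020} solves
\begin{equation}\label{eq:problem}
\Fopt=\min_{\bm w\in\W_k}F(\bm w),\qquad F(\bm w)=\sum_e d_ew_e-\log\pdet(\Lop\bm w),\qquad d_e=\bm b_e^\top\bm S\bm b_e+\lambda .
\end{equation}
We assume $d_e>0$ for all pairs, since otherwise $F$ is unbounded below. This holds whenever $\lambda>0$, and almost surely under Definition~\ref{def:model}. Our optimization results need no other assumption on the data.

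\subsection{Related Work}

\citet{nie2016} used a Laplacian rank constraint for clustering. It was combined with the Gaussian likelihood by \citet{kumar2020}, \citet{cardoso2020} and \citet{ying2020}, who use alternating minimization or ADMM. To our knowledge, no bound on the distance to the global optimum is known for these methods. \citet{pavez2018} give approximation algorithms for learning several components with generalized Laplacians. Those matrices remain positive definite when the graph is disconnected, so no rank constraint arises. For a given graph, \citet{ling2020} certify optimal ratio cuts by semidefinite programming. Theorem~\ref{thm:cert} below is a certificate of the same kind for a graph that is itself being learned.

Several of our tools come from earlier work. The concave function in our relaxation was introduced by \citet{nikolov2015} for the largest simplex problem. The distribution on spanning trees in Lemma~\ref{lem:cut} comes from the lexicographically optimal base of \citet{fujishige1980}, known as the ideal tree packing in work on minimum cuts \citep{thorup2007}. Higher-order Cheeger inequalities \citep{lee2014} and effective resistance decompositions \citep{alev2018} produce partitions that cut little weight. A light cut need not preserve the determinant, as Remark~\ref{rem:ladder} shows, so a different rounding is needed. Our hardness proof starts from the three-terminal cut problem of \citet{dahlhaus1994}.

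On the statistical side, \citet{soloff2020} and \citet{pavez2022} showed that sign constraints give high-dimensional consistency without sparsity. Theorem~\ref{thm:est} borrows from the latter the relative concentration of pairwise distances. Theorem~\ref{thm:rec} handles the $\ell_1$-norm term as \citet{ying2020} do for connected graphs.

\section{Proposed Method}\label{sec:method}

Section~\ref{sec:rank} shows what the rank constraint does to the optimization problem. Section~\ref{sec:alg} presents the algorithm.

\subsection{Rank Constraint}\label{sec:rank}

For a partition $\Pt$, let $V(\Pt)=\tr((\bm I-\bm J_\Pt)\bm S)$. This is the $k$-means objective of $\Pt$ for the rows of $\bm X/\sqrt n$.

\begin{theorem}\label{thm:local}
For every partition $\Pt$ into $k$ blocks, $F$ has a unique minimizer $\bm w^\Pt$ on $\W(\Pt)$. These points are exactly the local minimizers of \eqref{eq:problem}. If $\lambda>2p\norm{\bm S}_2$, then every component of $\bm w^\Pt$ is a complete graph, and
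\begin{equation}\label{eq:kmeans}
\Big|F(\bm w^\Pt)-r-r\log\frac\lambda2-\frac2\lambda V(\Pt)\Big|\le\frac{2\fro{\bm S}^2}{\lambda^2}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:local} is proved in Appendix~\ref{app:local}. It gives at least $k^{p-k}$ local minima on every input. It also shows that a large $\ell_1$-norm penalty turns \eqref{eq:problem} into $k$-means clustering. For rational data a value of $\lambda$ with polynomially many bits suffices, so solving \eqref{eq:problem} exactly is NP-hard already for $k=2$ \citep{aloise2009}. That reduction gives only a very small gap in the objective. The next theorem gives a gap of the right order.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Fix $\epsilon\in(0,1)$ and a polynomial-time computable function $k=k(p)$ with $3\le k\le p^{1-\epsilon}$ for all large $p$. Suppose that a polynomial-time algorithm, given $\lambda=0$ and any rational positive definite $\bm S$, returns $\bm w\in\W_k$ with
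\[
F(\bm w)\le\Fopt+c\,k\log(p/k).
\]
Then $\mathrm P=\mathrm{NP}$.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Since $\log(p/k)\ge\epsilon\log p$, the best error one can hope for in this range is of order $k\log p$.

\subsection{Proposed Algorithm}\label{sec:alg}

We first replace the pseudo determinant and the rank constraint by a single concave function.

\begin{definition}\label{def:gamma}
For $\bm Y\succ\bm 0$, let $g(\bm Y)$ be the sum of the logarithms of the $r$ smallest eigenvalues of $\bm Y$. For $\Th\succeq\bm 0$, define
\begin{equation}\label{eq:gamma}
\Gamma(\Th)=\inf_{\bm Y\succ\bm 0}\big\{\ip{\Th}{\bm Y}-g(\bm Y)-r\big\}.
\end{equation}
\end{definition}

As an infimum of nondecreasing affine functions, $\Gamma$ is concave, upper semicontinuous, and nondecreasing in the semidefinite order. It has a closed form \citep{nikolov2015}. Let $\theta_1\le\dots\le\theta_p$ be the eigenvalues of $\Th$, set $\nu_j=(\theta_1+\dots+\theta_j)/(j-k)$ for $j>k$, and take the largest $j>k$ with $\theta_j\le\nu_j$. Then
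\begin{equation}\label{eq:closed}
\Gamma(\Th)=(j-k)\log\nu_j+\sum_{i>j}\log\theta_i .
\end{equation}
In particular, $\Gamma=\log\pdet$ on matrices of rank $r$, and $\Gamma=-\infty$ on matrices of smaller rank (Lemma~\ref{lem:gamma}). Hence
\begin{equation}\label{eq:relax}
\min_{\bm w\ge\bm 0}f(\bm w),\qquad f(\bm w)=\sum_e d_ew_e-\Gamma(\Lop\bm w),
\end{equation}
is a convex problem whose objective equals $F$ on $\W_k$. It has a minimizer, because $\Gamma(\Th)\le r\log(\tr\Th/r)$ makes $f$ coercive. Every minimizer has at most $k$ components.

If the minimizer has fewer than $k$ components, we delete cuts until it has exactly $k$. Algorithm~\ref{alg:round} chooses each cut using capacities that combine two quantities. The first is the weight $w_e$. The second is $w_eR_e$, the probability that $e$ belongs to a random spanning tree. Algorithm~\ref{alg:main} gives the whole procedure. Its second candidate partition is needed only for Theorem~\ref{thm:rec}.

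\begin{algorithm}[ht]
\caption{\textsf{Convex Learning of a Disconnected Graph}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\bm S$, $\lambda$, $k$;
\STATE Compute a minimizer $\tilde{\bm w}$ of \eqref{eq:relax};
\STATE Apply Algorithm~\ref{alg:round} to $\tilde{\bm w}$, and let $\Pt_1$ be the components of the result;
\STATE Let $\Pt_2$ be the components of a forest with $r$ edges and maximum $\tilde{\bm w}$-weight;
\ENSURE $\hat{\bm w}$, whichever of $\bm w^{\Pt_1}$ and $\bm w^{\Pt_2}$ has the smaller value of $F$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsf{Rounding by Minimum Cuts}}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE $\bm w\ge\bm 0$ with at most $k$ components;
\WHILE{$\bm w$ has fewer than $k$ components}
\STATE Compute $R_e$ for every pair $e$ that lies inside a component;
\STATE Let $\bar R$ be the largest of these resistances, and let $C$ be a component attaining it;
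\STATE Find a minimum cut of $C$ for the capacities $y_e=w_e(R_e+\bar R/p^3)$;
\STATE Set $w_e\leftarrow0$ for the edges of this cut;
\ENDWHILE
\ENSURE $\bm w$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:time}
We state our results for exact solutions of the convex programs. For the running time, note that $\Gamma(t\Th)=\Gamma(\Th)+r\log t$, so $\sum_e d_e\tilde w_e=r$. For $\varepsilon\in(0,1)$, adding $\varepsilon/(p^2d_e)$ to every weight raises $f$ by at most $\varepsilon/2$. It is therefore enough to minimize over the box $\varepsilon/p^2\le d_ew_e\le p$. On this box, Lemma~\ref{lem:gamma} provides values and subgradients, with $\nu_j\ge\theta_2\ge\varepsilon/(p\max_ed_e)$. The ellipsoid method \citep{gls1988} reaches accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. The same applies to $\bm w^\Pt$, one block at a time. These inaccuracies add $O(\varepsilon)$ to the bound of Theorem~\ref{thm:opt}.
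\end{remark}

\section{Theoretical Results}\label{sec:theory}

We bound the optimization error in Section~\ref{sec:opt} and the estimation error in Section~\ref{sec:est}. Section~\ref{sec:rec} gives conditions for exact recovery. We write
\[
\Delta_{p,k}=41(k-1)\log(4p).
\]
The constant has not been optimized.

\subsection{Analysis of Optimization Error}\label{sec:opt}

The following theorem is a statement about weighted graphs and does not involve the data.

\begin{theorem}\label{thm:round}
Let $\bm w\ge\bm 0$ have at most $k$ components, and let $\theta_1\le\dots\le\theta_p$ be the eigenvalues of $\Lop\bm w$. After at most $k-1$ iterations, Algorithm~\ref{alg:round} returns $\bm w'\le\bm w$ with exactly $k$ components, and
\[
\log\pdet(\Lop\bm w')\ \ge\ \Gamma(\Lop\bm w)-\Delta_{p,k}\ \ge\ \sum_{i>k}\log\theta_i-\Delta_{p,k}.
\]
\end{theorem}

Theorem~\ref{thm:round} is proved in Appendix~\ref{app:round}. Deleting edges lowers every eigenvalue, so no subgraph with $k$ components has $\log\pdet$ above $\sum_{i>k}\log\theta_i$. The theorem comes within $O(k\log p)$ of this value, whatever the range of the weights.

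\begin{remark}\label{rem:ladder}
Cutting little weight is not enough. Take two paths with $m$ vertices each and unit weights, and join corresponding vertices by edges of weight $1/(2m)$. For $k=2$, both the ordinary minimum cut and the maximum weight forest remove the joining edges. The eigenvalues of this graph are $\mu_i$ and $\mu_i+1/m$ for $0\le i<m$, where $\mu_i=4\sin^2(\pi i/2m)$. The loss relative to $\sum_{i>2}\log\theta_i$ is therefore at least $\sum_{i\ge1}\log(1+1/(m\mu_i))$, which is of order $\sqrt p$.
\end{remark}

Applying Theorem~\ref{thm:round} to the solution of the relaxation gives the main result.

\begin{theorem}\label{thm:opt}
For all costs $d_e>0$, the output of Algorithm~\ref{alg:main} has exactly $k$ components and satisfies
\[
f(\tilde{\bm w})\ \le\ \Fopt\ \le\ F(\hat{\bm w})\ \le\ f(\tilde{\bm w})+\Delta_{p,k}.
\]
\end{theorem}

Theorems~\ref{thm:hard} and~\ref{thm:opt} show that, unless $\mathrm P=\mathrm{NP}$, the best optimization error in polynomial time is $\Theta(k\log p)$ for $3\le k\le p^{1-\epsilon}$. The error per vertex vanishes when $k\ll p/\log p$. The computable quantity $F(\hat{\bm w})-f(\tilde{\bm w})$ certifies the error on each input. Since the costs are arbitrary, the theorem also covers weighted $\ell_1$-norm penalties.

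\subsection{Analysis of Estimation Error}\label{sec:est}

Stein's loss is not defined for two Laplacians with different null spaces. We use the loss
\[
D(\bm A,\bm B)=\frac1p\fro{\big((\bm A+\bm B)^\dagger\big)^{1/2}(\bm A-\bm B)\big((\bm A+\bm B)^\dagger\big)^{1/2}}^2\in[0,1].
\]
It equals $p^{-1}\sum_i(\mu_i-1)^2/(\mu_i+1)^2$, where the $\mu_i\in[0,\infty]$ are the generalized eigenvalues of $(\bm A,\bm B)$. Thus a small loss means that few generalized eigenvalues are far from one. Moreover, $\fro{\bm A-\bm B}^2\le p\norm{\bm A+\bm B}_2^2D(\bm A,\bm B)$.

\begin{theorem}\label{thm:est}
Let the observations be independent draws from a $k$-component model with Laplacian $\Th^\star$. Take $\lambda=0$, $\alpha>2$ and $n\ge32\alpha\log p$. With probability at least $1-p^{2-\alpha}$, the output of Algorithm~\ref{alg:main} satisfies
\[
D(\Lop\hat{\bm w},\Th^\star)\le\underbrace{8\sqrt{8\alpha\log p/n}}_{\text{Statistical error}}+\underbrace{168\,k\log(4p)/p}_{\text{Optimization error}}.
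\]
\end{theorem}

The proof is in Appendix~\ref{app:est}. The first term has the order obtained by \citet{pavez2022} for connected graphs. The second term also absorbs an $O(k/p)$ contribution from a possible mismatch between the two null spaces. Neither term depends on the true graph.

\subsection{Analysis of Component Recovery}\label{sec:rec}

The optimization error can be zero. We first give a deterministic condition under which the convex program itself has a disconnected solution.

\begin{theorem}\label{thm:cert}
Let $\Pt$ have $k$ blocks, and let $\bm G=(\Lop\bm w^\Pt)^\dagger$. Suppose that
\begin{equation}\label{eq:cert}
d_{ij}>G_{ii}+G_{jj}+\norm{\bm G}_2\Big(\frac1{|C|}+\frac1{|C'|}\Big)
\end{equation}
whenever $i\in C$ and $j\in C'$ lie in different blocks. Then $\bm w^\Pt$ is the unique minimizer of both \eqref{eq:problem} and \eqref{eq:relax}, and $\hat{\bm w}=\bm w^\Pt$.
\end{theorem}

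\begin{corollary}\label{cor:shape}
Suppose that any two vertices in a block of $\Pt$ are joined, inside that block, by a path of pairs whose costs $d_e$ sum to at most $\varrho$. Let $\kappa$ be the ratio of the largest to the smallest block size. If $d_{ij}>(2+\kappa)\varrho$ for all $i$ and $j$ in different blocks, then \eqref{eq:cert} holds.
\end{corollary}

Both statements are proved in Appendix~\ref{app:cert}. For an example, let $\lambda=0$ and regard the rows of $\bm X/\sqrt n$ as points. Suppose each block is an $h$-dense subset of a set in which any two points are joined by a curve of length at most $\ell$. Following such a curve in steps of length at most $3h$ shows that one can take $\varrho=9h(\ell+h)$. Thus dense and balanced samples from separated sets, such as nested circles, are clustered exactly by \eqref{eq:relax}, with no bandwidth to choose.

In the statistical model, recovery of the components requires a condition on their averages.

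\begin{assumption}\label{ass:gap}
The covariance is $\Sig=(\Th^\star)^\dagger+\Sig_0$ with $\Th^\star\Sig_0=\bm 0$. For some $\tau>0$,
\[
\norm{\Th^\star}_2\le\tau\qquad\text{and}\qquad\Sig_0\succeq\big(\|(\Th^\star)^\dagger\|_2+1/\tau\big)\bm J_{\Pt^\star}.
\]
\end{assumption}

\begin{remark}
The assumption says that the signals have more power at frequency zero than at any other graph frequency. The threshold $\|(\Th^\star)^\dagger\|_2$ cannot be lowered in general. Take $p=3$, $k=2$, a single edge $\{1,2\}$ of weight one, and $\Sig_0=\nu\bm J_{\Pt^\star}$. Problem~\eqref{eq:problem} joins the pair with the smallest cost. With $\bm S=\Sig$ and $\lambda=0$, we have $d_{12}=1$ and $d_{13}=1/4+3\nu/2$. The global minimizer therefore has the wrong components whenever $\nu<1/2=\|(\Th^\star)^\dagger\|_2$.
\end{remark}

Let $s$ be the number of true edges, let $w_{\min}$ be their smallest weight, and let $\sigma^2=\max_e\bm b_e^\top\Sig\bm b_e$.

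\begin{theorem}\label{thm:rec}
Let the observations be independent draws from a $k$-component model satisfying Assumption~\ref{ass:gap}. Take $\lambda=\sigma^2\sqrt{8\alpha\log p/n}$ with $\alpha>2$, and suppose that
\[
n>8192\,\alpha\,\sigma^4\tau^4w_{\min}^{-2}\,s\log p .
\]
With probability at least $1-p^{2-\alpha}$, the output $\hat{\bm w}$ of Algorithm~\ref{alg:main} is the unique global minimizer of \eqref{eq:problem}, its components are $\Pt^\star$, and
\[
\fro{\Lop\hat{\bm w}-\Th^\star}\le64\,\tau^2\sigma^2\sqrt{\alpha s\log p/n}.
\]
On the same event, $\{e:\hat w_e>w_{\min}/2\}$ is the true edge set.
\end{theorem}

Theorem~\ref{thm:rec} is proved in Appendix~\ref{app:rec}. Its sample size $s\log p$ and its error $\sqrt{s\log p/n}$ have the same orders as those of \citet{ying2020} for connected graphs. No initial point is required.

\section{Extension to Nonconvex Penalties}\label{sec:ext}

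\citet{ying2020} showed that the $\ell_1$-norm does not produce sparse graphs, and they replaced it by MCP or SCAD. Algorithm~\ref{alg:round} only deletes edges, so it also applies to these penalties. Let $H(\bm w)$ be any real-valued cost that is nondecreasing in each weight, for example $\tr(\bm S\Lop\bm w)+\sum_eh_\lambda(w_e)$ with $h_\lambda$ nondecreasing. Define
\[
F_H(\bm w)=H(\bm w)-\log\pdet(\Lop\bm w),\qquad f_H(\bm w)=H(\bm w)-\Gamma(\Lop\bm w).
\]

\begin{corollary}\label{cor:pen}
For every $\bm w\ge\bm 0$ with $f_H(\bm w)<\infty$, Algorithm~\ref{alg:round} returns $\bm w'\in\W_k$ with $F_H(\bm w')\le f_H(\bm w)+\Delta_{p,k}$. Consequently,
\[
\inf_{\bm w\ge\bm 0}f_H\ \le\ \inf_{\W_k}F_H\ \le\ \inf_{\bm w\ge\bm 0}f_H+\Delta_{p,k}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:round}. For any such penalty, the rank constraint can thus be removed at a cost of $O(k\log p)$. If $h_\lambda$ is concave, each reweighted $\ell_1$-norm step for $f_H$ is a convex program of the form \eqref{eq:relax}. We do not claim that these steps minimize $f_H$ globally.

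\section{Conclusions and Discussions}\label{sec:conc}

We have shown that the rank constrained Laplacian likelihood can be optimized to within $O(k\log p)$ in polynomial time on every input. This order is best possible for $3\le k\le p^{1-\epsilon}$ unless $\mathrm P=\mathrm{NP}$. The same algorithm has an estimation guarantee for arbitrary weights, and it finds the exact global minimizer under either of two separation conditions.

Some questions remain. For $k=2$ we know that exact optimization is NP-hard, but not whether an error of order $\log p$ is necessary. For $k=p^{1-o(1)}$, the right order may be $k\log(p/k)$. Finally, an error of order $k\log p$ can exceed the difference in objective value between a balanced partition and one with isolated vertices. Guarantees under constraints that forbid isolated vertices, such as the degree constraints of \citet{cardoso2020}, would need a different rounding.

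\appendix

\section{Proofs of Theorems}\label{app:A}

We use the following standard facts about a connected weighted graph on $m$ vertices with Laplacian $\bm L$ \citep{lyons2016}.
\begin{itemize}
\item $\pdet\bm L=m\sum_T\prod_{e\in T}w_e$, where $T$ ranges over the spanning trees.
\item If $T$ is drawn with probability proportional to $\prod_{e\in T}w_e$, then $\mathbb P[e\in T]=w_eR_e$.
\item Effective resistance is a metric, and $\tr\bm L^\dagger=m^{-1}\sum_{i<j}R_{ij}$.
\item For $\bm v\perp\bm 1$, the quantity $\bm v^\top\bm L^\dagger\bm v$ is the minimum of $\sum_e\phi_e^2/w_e$ over flows $\phi$ with divergence $\bm v$. It is also the maximum of $\ip{\bm v}{\bm u}^2/\bm u^\top\bm L\bm u$ over nonconstant $\bm u$.
\end{itemize}

\subsection{Technical Lemmas}

The first four lemmas are proved in Appendix~\ref{app:B}. The last two are known results.

\begin{lemma}\label{lem:gamma}
Let $\Th\succeq\bm 0$ have eigenvalues $\theta_1\le\dots\le\theta_p$. If $\theta_{k+1}=0$, then $\Gamma(\Th)=-\infty$. Otherwise \eqref{eq:closed} holds, and the infimum in \eqref{eq:gamma} is attained by the matrix with the eigenvectors of $\Th$ and the eigenvalues $1/\max(\theta_i,\nu_j)$. In that case,
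\begin{equation}\label{eq:sandwich}
\sum_{i>k}\log\theta_i\le\Gamma(\Th)\le\sum_{i>k}\log\theta_i+\sum_{i\le k}\frac{\theta_i}{\theta_{k+1}}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:cut}
Consider a connected weighted graph on $m$ vertices, $2\le m\le p$. Let $\bar R$ be its largest effective resistance, and let $y_e=w_e(R_e+\bar R/p^3)$. The minimum cut for the capacities $y_e$ has value at least $1$ and less than $10$.
\end{lemma}

\begin{lemma}\label{lem:split}
In the setting of Lemma~\ref{lem:cut}, let $\bm L$ be the Laplacian, and let $\bm L'$ be the Laplacian after a minimum cut is deleted. The new graph has exactly two components, and
\[
\pdet\bm L'\ge\tfrac12(4p)^{-40}\,\bar R\,\pdet\bm L .
\]
\end{lemma}

\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{ass:gap}, let $\bm H$ be symmetric with $\fro{\bm H}\le1/(4\tau)$. Then $\Sig+\bm H\succ\bm 0$ and
\[
g(\Sig+\bm H)\ge-\log\pdet\Th^\star+\ip{\Th^\star}{\bm H}-4\tau^2\fro{\bm H}^2 .
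\]
\end{lemma}

\begin{lemma}[\citealp{wainwright2019}, Chapter 2]\label{lem:chi}
If $Z\sim\chi^2_n$ and $0<\varepsilon<1$, then $\mathbb P[|Z/n-1|\ge\varepsilon]\le2e^{-n\varepsilon^2/8}$. Hence, if $\varepsilon=\sqrt{8\alpha\log p/n}<1$ and the observations are independent $N(\bm 0,\Sig)$ vectors, then with probability at least $1-p^{2-\alpha}$,
\begin{equation}\label{eq:event}
|\bm b_e^\top(\bm S-\Sig)\bm b_e|\le\varepsilon\,\bm b_e^\top\Sig\bm b_e\quad\text{for all pairs }e .
\end{equation}
\end{lemma}

\begin{lemma}[\citealp{dahlhaus1994,arora1998}]\label{lem:3cut}
For a simple graph $\mathcal H$ with three pairwise nonadjacent terminals, let $\mathrm{opt}(\mathcal H)$ be the least number of edges whose deletion separates the terminals from one another. There is a constant $\eta\in(0,1]$ such that, given $\mathcal H$ and an integer $K_0\ge1$, it is NP-hard to distinguish $\mathrm{opt}(\mathcal H)\le K_0$ from $\mathrm{opt}(\mathcal H)\ge(1+\eta)K_0$.
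\end{lemma}

The reduction from maximum cut in \citet{dahlhaus1994} uses bounded integer weights. Replacing an edge of weight $a$ by $a$ paths of length two gives the form stated here.

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

\begin{proof}
On the convex set $\W(\Pt)$ we have $F(\bm w)=\sum_ed_ew_e-\log\det(\Lop\bm w+\bm J_\Pt)$. This function is strictly convex because $\Lop$ is injective. It tends to infinity as $\norm{\bm w}\to\infty$, and also as a block becomes disconnected. It therefore has a unique minimizer $\bm w^\Pt$. Optimality under increasing a single weight, and under scaling all weights, gives
\begin{equation}\label{eq:kkt}
\bm b_e^\top(\Lop\bm w^\Pt)^\dagger\bm b_e\le d_e\quad\text{for $e$ inside a block},\qquad\sum_ed_ew^\Pt_e=r .
\end{equation}

Every weight vector close enough to a given $\bm w\in\W(\Pt)$ contains all edges of $\bm w$. If it has $k$ components, these must be the blocks of $\Pt$. So $\W(\Pt)$ is relatively open in $\W_k$, and the local minimizers are exactly the points $\bm w^\Pt$.

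For the second part, let $\bm M=\bm S+\frac\lambda2\bm I$, so that $\sum_ed_ew_e=\ip{\Lop\bm w}{\bm M}$. If $\bm M\succ\bm 0$ and $\Th_C\succeq\bm 0$ has the same range as $\bm P_C$, then
\begin{equation}\label{eq:free}
\ip{\Th_C}{\bm M}-\log\pdet\Th_C\ge|C|-1+\log\pdet(\bm P_C\bm M\bm P_C),
\end{equation}
with equality at $\Th_C=(\bm P_C\bm M\bm P_C)^\dagger$. This minimizer has the form $\frac2\lambda(\bm P_C-\bm K)$ with $\norm{\bm K}_2\le2\norm{\bm S}_2/\lambda<1/p$. The off-diagonal entries of $\bm P_C$ inside $C$ equal $-1/|C|$, so the minimizer is the Laplacian of a complete graph on $C$. Hence
\[
F(\bm w^\Pt)=r+r\log\frac\lambda2+\sum_{C\in\Pt}\log\det\Big(\bm I+\frac2\lambda\bm P_C\bm S\bm P_C\Big).
\]
Now \eqref{eq:kmeans} follows from $|\log(1+x)-x|\le x^2/2$ for $x\ge0$ and $\sum_C\fro{\bm P_C\bm S\bm P_C}^2\le\fro{\bm S}^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

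\begin{proof}
Let $(\mathcal H,K_0)$ be an instance from Lemma~\ref{lem:3cut}. Let $N_0$ bound the numbers of vertices and edges of $\mathcal H$. We may assume that $K_0\le N_0$ and that $N_0$ is large. Set
\[
p=N_0^{\lceil32/\epsilon\rceil},\quad k=k(p),\quad q=\lfloor k/3\rfloor,\quad t=\lfloor(p/k)^{1/8}\rfloor^2,\quad N=N_0t^2,\quad K=K_0t^2 .
\]
Then $t\ge N_0^8$, $t^4\le p/k$ and $\log t\ge\frac18\log(p/k)$.

\paragraph{Part I: the instance.}
A \emph{cell} is the following graph with edge capacities. Take $t^2$ disjoint copies of $\mathcal H$ with the terminals removed. Call their vertices \emph{inner}, and give their edges capacity $1$. In each copy, for each edge of $\mathcal H$ from a terminal $a$ to a vertex $v$, attach $t$ new \emph{leaves} of colour $a$ to $v$ by edges of capacity $1/t$. Add one isolated leaf of each of the three colours. A cell has at most $N$ inner vertices, total capacity at most $N$, and at most $t^4$ vertices.

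Take $q$ disjoint cells, each with its own three colours. They use at most $p/3$ vertices. Add isolated leaves of one fixed colour to the first cell until there are $p$ vertices. Let $W\le qN$ be the total capacity, and let $\cut(\Pt)$ be the capacity of the edges between different blocks of $\Pt$.

Choose $\beta$, the square of a rational number, with $\frac15\log t\le\beta K\le\frac14\log t$. Let $E_{ij}=\sqrt{\beta c_{ij}}$ if $\{i,j\}$ is an edge of capacity $c_{ij}$, and let $E_{ij}=0$ otherwise. Define
\[
\bm S=\bm I+\bm E+\bm B,\qquad\bm B=\frac1N\sum_T\bm 1_T\bm 1_T^\top,
\]
where $T$ ranges over the $3q$ colour classes. The matrix $\bm S$ is rational because $t$ is a square. The row sums of $\bm E$, and hence $\norm{\bm E}_2$, are at most $\zeta=N_0\sqrt{\beta t}\le N_0\sqrt{\log t/t}$. Also $\fro{\bm E}^2=2\beta W\le qN_0\log t$. Since $t\ge N_0^8$, for large $N_0$ we have
\begin{equation}\label{eq:zeta}
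\zeta\le\tfrac12,\qquad\zeta\fro{\bm E}^2\le q .
\end{equation}
In particular, $\bm S\succ\bm 0$.

For a block $C$, let $\bm E_C$ be the principal submatrix of $\bm E$, and let $\bar{\bm E}_C=\bm P_C\bm E\bm P_C$. With $\bm u=\bm 1_C/\sqrt{|C|}$, we have $\tr\bar{\bm E}_C=-\bm u^\top\bm E_C\bm u$ and $\fro{\bar{\bm E}_C}^2=\fro{\bm E_C}^2-2\norm{\bm E_C\bm u}^2+(\bm u^\top\bm E_C\bm u)^2$. Therefore
\begin{equation}\label{eq:blocks}
-\zeta\le\tr\bar{\bm E}_C\le0,\qquad0\le\fro{\bm E_C}^2-\fro{\bar{\bm E}_C}^2\le2\zeta^2,\qquad\sum_{C\in\Pt}\tfrac12\fro{\bm E_C}^2=\beta\big(W-\cut(\Pt)\big).
\end{equation}
The bound $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$ gives
\begin{equation}\label{eq:taylor}
\Big|\log\det(\bm I\pm\bar{\bm E}_C)\mp\tr\bar{\bm E}_C+\tfrac12\fro{\bar{\bm E}_C}^2\Big|\le\zeta\fro{\bm E_C}^2 .
\end{equation}

\paragraph{Part II: the case $\mathrm{opt}(\mathcal H)\le K_0$.}
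Use an optimal three-terminal cut in every copy of $\mathcal H$. Each colour class, together with the inner vertices assigned to its terminal, forms one block. Move $k-3q\le2$ of the added isolated leaves into singleton blocks. This gives a partition $\Pt$ into $k$ blocks with $\cut(\Pt)\le qK$.

On each block take $\Th_C=\bm P_C-\bar{\bm E}_C$, which has rank $|C|-1$. Let $a_i\in[0,\zeta]$ be the row sums of $\bm E_C$. For distinct $i,j\in C$,
\[
[\Th_C]_{ij}=-\frac{1-a_i-a_j}{|C|}-E_{ij}-\frac{\sum_la_l}{|C|^2}\le0 .
\]
So $\sum_C\Th_C$ is the Laplacian of a graph in $\W(\Pt)$. Moreover, $\ip{\Th_C}{\bm I+\bm E}=|C|-1-\fro{\bar{\bm E}_C}^2$. Each block consists of some number $n_C$ of leaves of one colour and at most $N$ inner vertices, so
\[
\ip{\Th_C}{\bm B}\le\frac32\tr(\bm P_C\bm B)=\frac{3n_C(|C|-n_C)}{2N|C|}\le\frac32 .
\]
Summing over the blocks and using \eqref{eq:zeta}--\eqref{eq:taylor} gives
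\begin{equation}\label{eq:yes}
\Fopt\le r-\beta W+\beta\cut(\Pt)+k\zeta^2+q+\tfrac32k\le r-\beta W+q\beta K+3k .
\end{equation}

\paragraph{Part III: the case $\mathrm{opt}(\mathcal H)\ge(1+\eta)K_0$.}
Let $\Pt$ be any partition into $k$ blocks. Since $\bm 0\prec\bm I+\bar{\bm E}_C\preceq2\bm I$,
\[
\log\pdet(\bm P_C\bm S\bm P_C)\ge\log\det(\bm I+\bar{\bm E}_C)+\log\det\big(\bm I+\tfrac12\bm B^{1/2}\bm P_C\bm B^{1/2}\big).
\]
By \eqref{eq:free}--\eqref{eq:taylor} and $k\zeta+q\le k$,
\begin{equation}\label{eq:no1}
F(\bm w^\Pt)\ge r-\beta W-k+\beta\cut(\Pt)+\sum_{C\in\Pt}\log\det\big(\bm I+\tfrac12\bm B^{1/2}\bm P_C\bm B^{1/2}\big).
\end{equation}

Call a nonempty intersection of a block with a cell a \emph{piece}. We have $\bm P_C\succeq\sum_A\bm P_A$, where $A$ ranges over the pieces of $C$. Since $\bm B$ is block diagonal over the cells, the last sum in \eqref{eq:no1} is at least $\sum_A\log(1+\frac12\tr(\bm P_A\bm B))$, taken over all pieces.

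Give each piece a colour that is most frequent among its leaves, or any colour of its cell if it has no leaves. Call its leaves of other colours \emph{stray}. Each of these other colours occupies at most half of the piece. Hence
\[
\tr(\bm P_A\bm B)=\frac1N\sum_T|A\cap T|\Big(1-\frac{|A\cap T|}{|A|}\Big)\ge\frac{\#\{\text{stray leaves in }A\}}{2N}.
\]
Consider a cell with $M$ stray leaves, in which $\Pt$ cuts capacity $Q$. Its contribution to the last two terms of \eqref{eq:no1} is at least
\begin{equation}\label{eq:cell}
\beta Q+\log\big(1+M/(4N)\big).
\end{equation}

Colouring each inner vertex like its piece defines a three-terminal cut in each of the $t^2$ copies of $\mathcal H$. An inner edge in one of these cuts is also cut by $\Pt$. If a terminal edge $\{a,v\}$ is in one of these cuts, then each of its $t$ leaves is either separated from $v$ or stray. Therefore
\[
Q+M/t\ge(1+\eta)K .
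\]
If $M\le\eta Kt/2$, then $\beta Q\ge(1+\eta/2)\beta K$. Otherwise $M/(4N)\ge\eta t/(8N_0)\ge\sqrt t$, and the logarithm in \eqref{eq:cell} is at least $\frac12\log t\ge2\beta K$. In both cases \eqref{eq:cell} is at least $(1+\eta/2)\beta K$. Summing over the cells,
\begin{equation}\label{eq:no}
\Fopt\ge r-\beta W+(1+\eta/2)q\beta K-k .
\end{equation}

Since $q\ge k/5$, the right sides of \eqref{eq:no} and \eqref{eq:yes} differ by at least $k(\frac\eta{50}\log t-4)$. For large $N_0$ this is at least $\frac\eta{800}k\log(p/k)$. An algorithm with $c=\eta/1000$ would therefore distinguish the two cases of Lemma~\ref{lem:3cut} in polynomial time.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:round} and~\ref{thm:opt} and Corollary~\ref{cor:pen}}\label{app:round}

\begin{proof}
Suppose $\bm w$ has $k_0\le k$ components. By Lemma~\ref{lem:split}, each iteration adds exactly one component. For $k_0\le j\le k$, let $\bm L_j$ be the Laplacian at the moment when there are $j$ components.

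Fix $j<k$, and let $\mu$ be the smallest nonzero eigenvalue of $\bm L_j$. Since $\bm L_j\preceq\Lop\bm w$, we have $\mu\le\theta_{j+1}$. The pseudo inverse of each component has trace at most $p\bar R/2$, so $1/\mu\le p\bar R/2$. Lemma~\ref{lem:split} now gives
\[
\pdet\bm L_{j+1}\ge(4p)^{-40}\,\frac{\pdet\bm L_j}{p\,\theta_{j+1}}\ge e\,(4p)^{-41}\,\frac{\pdet\bm L_j}{\theta_{j+1}} .
\]
Multiply these inequalities and use $\pdet\bm L_{k_0}=\prod_{i>k_0}\theta_i$. This yields
\[
\log\pdet\bm L_k\ge\sum_{i>k}\log\theta_i+(k-k_0)-\Delta_{p,k}.
\]
The last sum in \eqref{eq:sandwich} is at most $k-k_0$, so Theorem~\ref{thm:round} follows.

For Corollary~\ref{cor:pen}, finiteness of $f_H(\bm w)$ means that $\bm w$ has at most $k$ components. Since $\bm w'\le\bm w$, we have $H(\bm w')\le H(\bm w)$, and Theorem~\ref{thm:round} gives $F_H(\bm w')\le f_H(\bm w)+\Delta_{p,k}$. The remaining inequality holds because $f_H=F_H$ on $\W_k$.

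Theorem~\ref{thm:opt} is the case $H(\bm w)=\sum_ed_ew_e$ and $\bm w=\tilde{\bm w}$, together with $F(\hat{\bm w})\le F(\bm w^{\Pt_1})\le F(\bm w')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}

\begin{proof}
Work on the event \eqref{eq:event}, where $\varepsilon=\sqrt{8\alpha\log p/n}\le1/2$. Summing \eqref{eq:event} with nonnegative weights gives $|\ip{\Th}{\bm S-\Sig}|\le\varepsilon\ip{\Th}{\Sig}$ for every Laplacian $\Th$.

Let $\hat\Th=\Lop\hat{\bm w}$. Two positive semidefinite matrices can be diagonalized by a common congruence. So there are linearly independent vectors $\bm v_i$ and numbers $a_i,b_i\ge0$ with $a_i+b_i=1$ such that
\[
\hat\Th=\sum_ia_i\bm v_i\bm v_i^\top,\qquad\Th^\star=\sum_ib_i\bm v_i\bm v_i^\top,\qquad pD(\hat\Th,\Th^\star)=\sum_i(a_i-b_i)^2 .
\]
Let $I=\{i:a_ib_i>0\}$, let $\mu_i=a_i/b_i$ for $i\in I$, and let $t=r-|I|$. Both matrices have rank $r$, so $t$ indices have $a_i=0$ and $t$ indices have $b_i=0$. There are $r+t\le p$ indices in all, so $t\le k$.

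The identity $\Th^\star\Sig\Th^\star=\Th^\star$ and linear independence give $\bm v_i^\top\Sig\bm v_i=1/b_i$ whenever $b_i>0$. Hence
\begin{equation}\label{eq:traces}
\ip{\Th^\star}{\Sig}=r,\qquad\langle\hat\Th,\Sig\rangle\ge\sum_{i\in I}\mu_i .
\end{equation}

We compare $\hat{\bm w}$ with the midpoint $\bar{\bm w}=(\hat{\bm w}+\bm w^\star)/2$. Its Laplacian dominates the rank $r$ matrix $\frac12\sum_{a_i>0}\bm v_i\bm v_i^\top$. Since $\Gamma$ is nondecreasing and $\log x\ge1-1/x$,
\begin{equation}\label{eq:mid}
\Gamma(\Lop\bar{\bm w})-\log\pdet\hat\Th\ge\sum_{a_i>0}\log\frac1{2a_i}\ge\sum_{i\in I}\frac{1-\mu_i}{1+\mu_i}-t\log2 .
\end{equation}
Theorem~\ref{thm:opt} gives $\Delta_{p,k}\ge F(\hat{\bm w})-f(\bar{\bm w})$. Put $\chi_i=(\mu_i-1)^2/(2+2\mu_i)$. By \eqref{eq:traces} and \eqref{eq:mid},
\begin{align*}
\Delta_{p,k}&\ge\frac{1-\varepsilon}2\sum_{i\in I}\mu_i-\frac{1+\varepsilon}2\,r+\sum_{i\in I}\frac{1-\mu_i}{1+\mu_i}-t\log2\\
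&=\sum_{i\in I}\Big(\chi_i-\frac\varepsilon2(1+\mu_i)\Big)-\Big(\frac{1+\varepsilon}2+\log2\Big)t
\ \ge\ \frac12\sum_{i\in I}\chi_i-2\varepsilon p-\frac32t .
\end{align*}
The last step uses $1+\mu_i\le4+2\chi_i$ and $\varepsilon\le1/2$. Finally, $(a_i-b_i)^2\le2\chi_i$ for $i\in I$, so
\[
pD(\hat\Th,\Th^\star)\le2\sum_{i\in I}\chi_i+2t\le8\varepsilon p+4\Delta_{p,k}+8k\le8\varepsilon p+168\,k\log(4p).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:cert} and Corollary~\ref{cor:shape}}\label{app:cert}

\begin{proof}
Let $\bm Y=\bm G+\norm{\bm G}_2\bm J_\Pt$. Its $r$ smallest eigenvalues are the nonzero eigenvalues of $\bm G$. By \eqref{eq:kkt}, it follows that $r+g(\bm Y)=F(\bm w^\Pt)$. Using this $\bm Y$ in \eqref{eq:gamma}, we find for every $\bm w\ge\bm 0$ that
\[
f(\bm w)\ge F(\bm w^\Pt)+\sum_ew_e\big(d_e-\bm b_e^\top\bm Y\bm b_e\big).
\]
The coefficient of $w_e$ is nonnegative inside a block by \eqref{eq:kkt}, and positive between blocks by \eqref{eq:cert}. So $\bm w^\Pt$ minimizes $f$, and no minimizer has an edge between blocks. A minimizer has at most $k$ components, so it lies in $\W(\Pt)$ and equals $\bm w^\Pt$. Then $\Pt_1=\Pt_2=\Pt$, which proves the theorem.

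For the corollary, \eqref{eq:kkt} and the triangle inequality give $R_{ij}\le\varrho$ inside each block. For $i\in C$, convexity gives
\[
G_{ii}=(\bm\delta_i-\bm 1_C/|C|)^\top\bm G(\bm\delta_i-\bm 1_C/|C|)\le\frac1{|C|}\sum_{j\in C}R_{ij}\le\varrho .
\]
The trace formula gives $\norm{\bm G}_2\le\varrho\max_C|C|/2$. So the right side of \eqref{eq:cert} is at most $(2+\kappa)\varrho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rec}}\label{app:rec}

\begin{proof}
The condition on $n$ is equivalent to
\begin{equation}\label{eq:small}
16\tau^2\lambda\sqrt s<w_{\min}/2 .
\end{equation}
A true edge $e$ satisfies $2w_e^\star\le\tau$ and $\bm b_e^\top\Sig\bm b_e\ge2/\tau$. With \eqref{eq:small}, these imply $\lambda/\sigma^2<1$ and $u:=2\lambda\sqrt{2s}\le1/(4\tau)$. Work on the event \eqref{eq:event}. There, $\xi_e:=d_e-\bm b_e^\top\Sig\bm b_e$ lies in $[0,2\lambda]$ for every pair $e$.

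Let $\bm w\ge\bm 0$ with $\bm w\ne\bm w^\star$, and put $\bm Z=\Lop\bm w-\Th^\star$. The off-diagonal entries show that $\fro{\bm Z}\ge\sqrt2\norm{\bm w-\bm w^\star}$. Only true edges can have $w_e<w_e^\star$, so
\[
\ip{\bm\xi}{\bm w-\bm w^\star}\ge-2\lambda\sqrt s\norm{\bm w-\bm w^\star}\ge-\frac u2\fro{\bm Z}.
\]
Use $\bm Y=\Sig+\bm H$ with $\bm H=-u\bm Z/\fro{\bm Z}$ in \eqref{eq:gamma}. By Lemma~\ref{lem:smooth},
\[
f(\bm w)-f(\bm w^\star)\ge\ip{\bm\xi}{\bm w-\bm w^\star}-\ip{\bm Z}{\bm H}-4\tau^2u^2\ge\frac u2\fro{\bm Z}-4\tau^2u^2 .
\]
Consequently, every $\bm w\ge\bm 0$ with $f(\bm w)\le f(\bm w^\star)$ satisfies
\begin{equation}\label{eq:close}
\fro{\Lop\bm w-\Th^\star}\le8\tau^2u=64\tau^2\sigma^2\sqrt{\alpha s\log p/n},\qquad\norm{\bm w-\bm w^\star}\le16\tau^2\lambda\sqrt s<w_{\min}/2 .
\end{equation}
For such a $\bm w$, the pairs with $w_e>w_{\min}/2$ are exactly the true edges.

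Apply this first to $\tilde{\bm w}$. The true edges are heavier than all other pairs, so the greedy algorithm for a maximum weight forest selects $r$ true edges. Thus $\Pt_2=\Pt^\star$.

Now let $\bm w\in\W_k$ satisfy $F(\bm w)\le F(\bm w^\star)$. It contains all true edges and has $k$ components, so it lies in $\W(\Pt^\star)$. Hence $\bm w^{\Pt^\star}$ is the unique global minimizer of \eqref{eq:problem}. Since $\Pt_2=\Pt^\star$, it is the output of Algorithm~\ref{alg:main}, and \eqref{eq:close} applies to it.
\end{proof}

\section{Proofs of Technical Lemmas}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:gamma}}

\begin{proof}
Suppose $\theta_{k+1}=0$. Take $\bm Y=\bm I+t\bm\Pi$, where $\bm\Pi$ projects onto the null space of $\Th$. Then $\ip{\Th}{\bm Y}$ is constant in $t$ while $g(\bm Y)\to\infty$, so $\Gamma(\Th)=-\infty$.

Now suppose $\theta_{k+1}>0$, and write $\nu=\nu_j$. If $j<p$, maximality of $j$ gives $\theta_{j+1}>\nu_{j+1}$, which is equivalent to $\theta_{j+1}>\nu$. Let $y_1\ge\dots\ge y_p$ be the eigenvalues of $\bm Y$. We have $\sum_{i\le k}\theta_i=\sum_{k<i\le j}(\nu-\theta_i)$, and the terms on the right are nonnegative. By von Neumann's trace inequality,
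\[
\ip{\Th}{\bm Y}\ge\sum_i\theta_iy_i\ge\sum_{k<i\le j}\nu y_i+\sum_{i>j}\theta_iy_i=\sum_{i>k}\max(\theta_i,\nu)\,y_i .
\]
Since $ay-\log y-1\ge\log a$ for $a,y>0$, we obtain $\Gamma(\Th)\ge\sum_{i>k}\log\max(\theta_i,\nu)$. Equality holds for the matrix in the statement. This proves \eqref{eq:closed} and the lower bound in \eqref{eq:sandwich}. The upper bound follows by taking instead $y_i=1/\max(\theta_i,\theta_{k+1})$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}

\begin{proof}
Every spanning tree crosses every cut, so the sum of $w_eR_e$ over a cut is at least $1$. For the upper bound, we construct a partition into $N+1$ parts whose crossing edges have total capacity at most $5N$. Let $\bm L$ be the Laplacian.

\paragraph{Step 1: a distribution on spanning trees.}
Let $\bm x$ minimize $\sum_ex_e^2/w_e$ over the convex hull of the indicator vectors of spanning trees. Write $x_e=\mathbb P[e\in T]$ for a random spanning tree $T$, and give edge $e$ the length $l_e=x_e/w_e$.

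First-order optimality says that every spanning tree has length at least $\sum_el_ex_e$, which is the expected length of $T$. So $T$ is a minimum spanning tree with probability one. A minimum spanning tree contains an edge of the smallest length, and the edges of $T$ have $x_e>0$. Hence all lengths are positive, and
\begin{equation}\label{eq:average}
\bm L=\mathbb E\sum_{e\in T}l_e^{-1}\bm b_e\bm b_e^\top .
\end{equation}

All minimum spanning trees have the same sorted edge lengths $\ell_1\ge\dots\ge\ell_{m-1}$. Matrix inversion is operator convex on $\bm 1^\perp$. By \eqref{eq:average}, each $R_{ij}$ is therefore at most the expected distance from $i$ to $j$ in $T$. In particular, $\bar R\le m\ell_1$.

\paragraph{Step 2: choice of a scale.}
Choose $N\in[m-1]$ to maximize $N^2\ell_N$, and put $\ell=\ell_N$. Then $\ell\ge\ell_1/N^2$. For $i>N$ we have $\ell_i\le\ell N^2/i^2<\ell$. Hence
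\begin{equation}\label{eq:scale}
\ell\ge\bar R/p^3,\qquad\sum_{i>N}\ell_i\le N\ell .
\end{equation}
Let $B=\{e:l_e\ge\ell\}$. Each minimum spanning tree has exactly $N$ edges in $B$. By Kruskal's algorithm, deleting $B$ from the graph leaves exactly $N+1$ components. Also,
\begin{equation}\label{eq:weightB}
\sum_{e\in B}w_e=\mathbb E\sum_{e\in T\cap B}l_e^{-1}\le N/\ell .
\end{equation}

\paragraph{Step 3: the bound $\sum_{e\in B}w_eR_e\le4N$.}
Let $\bm L_B=\sum_{e\in B}w_e\bm b_e\bm b_e^\top$, and define
\[
\bm H_T=\bm L_B+\sum_{e\in T\setminus B}l_e^{-1}\bm b_e\bm b_e^\top .
\]
This is the Laplacian of a connected graph, and $\mathbb E\bm H_T=\bm L$. By operator convexity, it suffices to show that $\sum_{e\in B}w_e\bm b_e^\top\bm H_T^\dagger\bm b_e\le4N$ for each realization of $T$.

The forest $T\setminus B$ has $N+1$ components, and its total length is at most $N\ell$ by \eqref{eq:scale}. We divide it into vertex-disjoint subtrees, each having a \emph{centre} within distance $\ell$ of all its vertices. Root each component. While some vertex is farther than $\ell$ from its root, take the farthest vertex $v$ of that component. Let $u$ be the highest ancestor of $v$ within distance $\ell$ of $v$, possibly $v$ itself. Split off the subtree below $u$, with centre $u$, and discard the edge from $u$ to its parent. Each such step removes length greater than $\ell$, so there are at most $N$ steps. The roots serve as the remaining centres. There are at most $2N+1$ centres in all.

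Equip $\bm 1^\perp$ with the inner product $\bm v^\top\bm H_T^\dagger\bm v'$. Let $U$ be the span of the vectors $\bm\delta_a-\bm\delta_{a'}$ over centres $a$ and $a'$, so that $\dim U\le2N$. For a unit vector $\bm v\in U$,
\[
\sum_{e\in B}w_e(\bm b_e^\top\bm H_T^\dagger\bm v)^2=\bm v^\top\bm H_T^\dagger\bm L_B\bm H_T^\dagger\bm v\le\bm v^\top\bm H_T^\dagger\bm v=1 .
\]
Summing over an orthonormal basis shows that the projections of the $\bm b_e$ onto $U$ contribute at most $2N$.

For the orthogonal parts, let $e=\{i,j\}$, and let $a$ and $a'$ be the centres of $i$ and $j$. If $a\ne a'$, route $\bm b_e-(\bm\delta_a-\bm\delta_{a'})$ along the two disjoint tree paths to the centres. If $a=a'$, route $\bm b_e$ along the tree path from $i$ to $j$. In both cases the flow has energy at most $2\ell$. So the squared distance from $\bm b_e$ to $U$ is at most $2\ell$. By \eqref{eq:weightB}, the orthogonal parts contribute at most $2N$.

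\paragraph{Step 4: averaging.}
Step 3, \eqref{eq:scale} and \eqref{eq:weightB} give
\[
\sum_{e\in B}y_e\le4N+\frac{\bar R}{p^3}\cdot\frac N\ell\le5N .
\]
Each edge of $B$ lies on the boundary of at most two of the $N+1$ components from Step 2, and no other edge lies on such a boundary. One of these components therefore has boundary capacity at most $10N/(N+1)<10$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}

\begin{proof}
Let $(A,A')$ be a minimum cut, with edge set $B$ and value $y^*\in[1,10)$. Write $y(\cdot,\cdot)$ and $w(\cdot,\cdot)$ for the total capacity and the total weight between two vertex sets.

\paragraph{Step 1: both sides are well connected.}
Split $A$ into two nonempty sets $A_1$ and $A_2$. Minimality gives
\[
2y^*\le y(A_1,A_1^c)+y(A_2,A_2^c)=y^*+2y(A_1,A_2),
\]
so $y(A_1,A_2)\ge1/2$. Since $y_e\le2\bar Rw_e$, it follows that $w(A_1,A_2)\ge1/(4\bar R)$. The graph induced on $A$ is therefore connected.

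Take any function $\bm u$ on $A$, sort its values, and let $z_1,\dots,z_{|A|-1}$ be the consecutive gaps. Each gap defines a split of $A$. On each edge, the squared difference of $\bm u$ is at least the sum of the squared gaps that the edge spans. Hence
\[
\sum_{\{i,j\}\subseteq A}w_{ij}(u_i-u_j)^2\ge\frac1{4\bar R}\sum_az_a^2\ge\frac{(\max\bm u-\min\bm u)^2}{4\bar R(|A|-1)}\qquad(|A|\ge2).
\]
So all effective resistances in the graph induced on $A$ are at most $4(|A|-1)\bar R$. The same argument applies to $A'$.

\paragraph{Step 2: comparison of determinants.}
Let $\bm L_0$ be obtained from $\bm L'$ by adding one edge of weight $1/\bar R$ between $A$ and $A'$. All effective resistances of $\bm L_0$ are at most $4p\bar R$. By the matrix-tree theorem,
\begin{equation}\label{eq:bridge}
\pdet\bm L_0=\frac m{|A||A'|\bar R}\,\pdet\bm L'\le\frac2{\bar R}\,\pdet\bm L' .
\end{equation}

Let $\bm L_B=\bm L-\bm L'$, and let $\mu_i\ge0$ be the eigenvalues of $\bm L_0^\dagger\bm L_B$ on $\bm 1^\perp$. Each of the two terms in the capacities gives one bound on them. First, $\sum_{e\in B}w_e\le10p^3/\bar R$, so $\sum_i\mu_i\le40p^4$. Second, $\bm L_0+\bm L_B\succeq\bm L$, so
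\[
\sum_i\frac{\mu_i}{1+\mu_i}=\tr\big(\bm L_B(\bm L_0+\bm L_B)^\dagger\big)\le\sum_{e\in B}w_eR_e\le10 .
\]
For $\mu\ge0$, the inequality $\log(1+\mu)\le\mu$ can be rewritten as $\log(1+\mu)\le\frac\mu{1+\mu}(1+\log(1+\mu))$. Therefore
\[
\log\frac{\pdet\bm L}{\pdet\bm L_0}\le\log\frac{\pdet(\bm L_0+\bm L_B)}{\pdet\bm L_0}=\sum_i\log(1+\mu_i)\le10\big(1+\log(1+40p^4)\big)\le40\log(4p).
\]
Together with \eqref{eq:bridge}, this proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
Write matrices in blocks according to the range and the null space of $\Th^\star$. Then $\Sig=\operatorname{diag}(\bm A,\bm B)$, where $\bm A\succeq\bm I/\tau$ is the inverse of $\Th^\star$ on its range, and $\bm B\succeq(\norm{\bm A}_2+1/\tau)\bm I$. Completing the square in the off-diagonal block of $\bm H$ gives
\[
\Sig+\bm H\succeq\operatorname{diag}\Big(\bm A+\bm K,\ \bm B+\bm H_{22}-\frac1{2\tau}\bm I\Big),\qquad\bm K=\bm H_{11}-2\tau\bm H_{12}\bm H_{12}^\top .
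\]
Here $\fro{\bm K}\le\frac32\fro{\bm H}\le3/(8\tau)$, so the first block is positive definite. Its eigenvalues are at most $\norm{\bm A}_2+1/(4\tau)$, and those of the second block are at least this number. Since $g$ is nondecreasing,
\[
g(\Sig+\bm H)\ge\log\det(\bm A+\bm K)=-\log\pdet\Th^\star+\log\det(\bm I+\bm Z),\qquad\bm Z=\bm A^{-1/2}\bm K\bm A^{-1/2}.
\]
We have $\fro{\bm Z}\le\frac32\tau\fro{\bm H}\le3/8$, so $\log\det(\bm I+\bm Z)\ge\tr\bm Z-\fro{\bm Z}^2$. Since $2\fro{\bm H_{12}}^2\le\fro{\bm H}^2$, we also have $\tr\bm Z\ge\ip{\Th^\star}{\bm H}-\tau^2\fro{\bm H}^2$. The claim follows because $1+9/4\le4$.
\end{proof}

\end{document}
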